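\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\wb}{\widehat{\beta}}
\newcommand{\ws}{\widehat{\sigma}}
\newcommand{\tx}{\widetilde{x}}
\newcommand{\ty}{\widetilde{y}}
\newcommand{\tg}{\widetilde{g}}
\newcommand{\tf}{\widetilde{\phi}}
\newcommand{\te}{\widetilde{\varepsilon}}
\newcommand{\bQ}{\bar Q_n}
\newcommand{\bV}{\bar V_n}
\newcommand{\cp}{\stackrel{p}{\longrightarrow}}
\newcommand{\cd}{\stackrel{d}{\longrightarrow}}

\begin{document}

\title{Partially linear models on surfaces:\\ rough covariates and the Gaussian free field}
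\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The usual theory of the partially linear model $y=x\beta+g(t)+\varepsilon$ requires $x$ to vary when $t$ is held fixed. We remove this requirement for the kernel least squares estimator of $\beta$ when $t$ lies on a closed Riemannian surface. We assume a positive $C^2$ design density, $g\in C^3$, and bandwidths with $nh^4\to0$ and $nh^2\to\infty$. The covariate is any nonconstant variable with finite variance and bounded conditional mean. A single limit theorem covers all such covariates. It implies that the estimator is consistent, and its sandwich interval asymptotically exact, for all these $g$ and $h$, if and only if $x$ is not a function of $t$ in the Sobolev space $H^1$. If $x$ is a $C^2$ function of $t$, the estimator converges in law, without rescaling, to a projection of a shifted Gaussian free field. This limit is free of the bandwidth and the design density, and depends on the metric only through its conformal class. If instead $h\to0$ with $nh^4\to\infty$ and $g$ is nonconstant, the interval fails for a generic continuous covariate.
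\end{abstract}

\noindent{\em Key words and phrases:} Dirichlet energy, Gaussian free field, Partially linear models, Riemannian surfaces, Spatial confounding.

\section{Introduction}

Partially linear models go back to \cite{eng}. The estimator that smooths $y$ and $x$ against $t$, and regresses one residual on the other, was analyzed in \cite{rob} and \cite{sp}. Gonz\'alez-Manteiga, Henry and Rodriguez \cite{ghr} adapted it to a variable $t$ on a Riemannian manifold by means of the weights of Pelletier \cite{pel}. Their theorem states that $\sqrt n(\wb-\beta)$ is asymptotically $N(0,\sigma^2\Sigma^{-1})$. Among its hypotheses are that $\phi(t)=E(x|t)$ is of class $C^2$, that $\Sigma=E(x-\phi(t))^2$ is positive, and that $nh^4\to0$.

The simulations in \cite{ghr} contain a discrepancy. There are two experiments, both on surfaces, and in both the limit law corresponds to a standard deviation of $0.0707$. On the sphere the reported value is $0.0762$. On the cylinder it is $0.0078$, and the bias is twice that. In the second experiment $\phi$ is the exponential of the angle. It jumps along a seam and it is much larger than the noise added to it, so that $x$ is nearly a discontinuous function of $t$. This suggests a question: {\em what does the estimator do when no smoothness is required of $\phi$ and $\Sigma$ may be small or zero?}

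Later work on root-$n$ estimation, such as \cite{nr} and \cite{mcc}, asks for less smoothness, but its application to $\beta$ still needs $\Sigma>0$. Special cases with $\Sigma=0$ have been studied. When $t$ is real and $x$ is the indicator of a half-line, the estimator measures a jump, and its limit law is given in \cite{es} and \cite{por}. In spatial statistics, the idea that a covariate must vary on a finer scale than the confounder appears in \cite{pac}. Consistency results under Gaussian random field models, for other estimators, are given in \cite{bw} and \cite{ds}. The intervals of \cite{akk} are valid for any design, but they require a known bound on the size of $g$. We know of no limit theory for the estimator of \cite{rob,sp,ghr} that covers arbitrary bounded measurable $\phi$, even in the flat case.

The purpose of this paper is to give such a theory on closed surfaces, for $g\in C^3$, a positive $C^2$ design density, and deterministic bandwidths with $nh^4\to0$ and $nh^2\to\infty$. The dividing line is the Sobolev space $H^1$. If $x$ is not an $H^1$ function of $t$, one and the same interval is asymptotically exact, whether the information comes from noise, from jumps or from fractal roughness. If $x$ is a $C^2$ function of $t$, the estimator has a nondegenerate, conformally invariant Gaussian limit. Our theorems do not cover the cylinder experiment itself, which has a boundary and a cross-validated bandwidth.

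The role of surfaces can be seen from a rough count. In dimension $d$, the random position of the sample points puts an error of variance about $h^2|\nabla\phi|^2/(nh^df)$ into a local average of $\phi$, where $f$ is the design density. This fact is familiar for graph Laplacians \cite{sin}. Summed over the sample, the error gives $h^{2-d}\int|\nabla\phi|^2$. For $d=2$ the sample size, the bandwidth and the density all cancel.

Section \ref{est} defines the estimator and the geometric quantities. Section \ref{asy} states the results, and Section \ref{exa} treats seams, the sphere and random fields. All proofs are in the Appendix.

\section{Estimators}\label{est}

\subsection{Model and estimators}

Let $M$ be a smooth, compact, connected Riemannian surface without boundary, with distance $\rho$ and area element $dt$. We observe $n$ independent copies $(y_i,x_i,t_i)$ of
\begin{equation}\label{model}
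y=x\beta+g(t)+\varepsilon,\qquad x=\phi(t)+\tau_n\eta ,
\end{equation}
where $E(\eta|t)=0$, $E\eta^2=1$ and $\tau_n\ge0$. The law of $(t,\eta,\varepsilon)$ does not depend on $n$. Every square integrable covariate has this form with constant $\tau_n^2=\Sigma$. We allow $\tau_n$ to vary in order to describe the approach to $\Sigma=0$, as in the theory of weak instruments \cite{ss}. The covariate is scalar unless stated otherwise.

Let $\theta_s(t)$ be the volume density function, that is, the Jacobian of $\exp_s$ at $\exp_s^{-1}(t)$. It is symmetric in $s$ and $t$, and equals $1+O(\rho(s,t)^2)$; see \cite{bes}. For $h$ below the injectivity radius, Pelletier's weights are
\[
w_{ij}=\frac{k(t_i,t_j)}{\sum_{l=1}^nk(t_i,t_l)},\qquad k(s,t)=\frac{K(\rho(s,t)/h)}{h^2\,\theta_s(t)} .
\]
Let $W=(w_{ij})$. For a vector $a\in\R^n$ write $\widetilde a=(I-W)a$, and let $|a|$ be its Euclidean norm. Put
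\[
Q_n=|\tx|^2,\qquad V_n=|(I-W)\tr\tx|^2,\qquad
\wb=\frac{\tx\tr\ty}{Q_n},\qquad \ws^2=\frac1n|\ty-\tx\wb|^2 .
\]
Then $\wb$ is the estimator of \cite{ghr}. If $\sigma^2$ is the error variance, the conditional variance of $\wb$ is $\sigma^2V_n/Q_n^2$, as in \cite{sp}. The corresponding sandwich interval is
\[
I_n=\wb\pm z_{\alpha/2}\,\ws\,V_n^{1/2}/Q_n ,
\]
where $0<\alpha<1$ and $z_{\alpha/2}$ is the upper normal quantile. If $Q_n=0$ we set $\wb=0$ and $I_n=\R$. With $p$ covariates, $Q_n$ and $V_n$ are the corresponding $p\times p$ Gram matrices.

\subsection{The Dirichlet form and the population smoother}

Write $\cE(u,u')=\int_M\nabla u\cdot\nabla u'\,dt$ and $\cE(u)=\cE(u,u)$, with $\cE(u)=\infty$ if $u\notin H^1=H^1(M)$. For $g\in C^2$ the formula
\[
\cE(\phi,g)=-\int_M\phi\,\Delta g\,dt
\]
extends the form to every integrable $\phi$. On a surface, $\cE$ is unchanged by a conformal change of metric. The {\em Gaussian free field} $\Gamma$ is the centered Gaussian family $\{\cE(u,\Gamma):u\in H^1\}$ with covariance $\cE(u,u')$; see \cite{she}. Regarding $K$ as a radial function on $\R^2$, set
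\[
a_K=\int_{\R^2}v_1^2K(v)^2\,dv,\qquad b_K=\int_{\R^2}v_1^2\Big(K-\tfrac12K*K\Big)(v)^2\,dv .
\]
Both constants are positive for the kernels considered below, since the support of $K*K$ extends beyond that of $K$.

Let $P$ be the law of $t$ and $f$ its density. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(P)$, or of $L^2(P\otimes P)$ for functions of two points. Define
\[
F(s)=\int k(s,t)\,dP(t),\qquad Su(s)=\frac1{F(s)}\int k(s,t)u(t)\,dP(t),\qquad\Lambda=I-S,
\]
and let $S^*$ and $\Lambda^*$ be the adjoints in $L^2(P)$. The effect of one sample point $t$ on the residuals of a function $u$ is described by
\[
\psi^u_t(s)=\frac{k(s,t)}{F(s)}\big(Su(s)-u(t)\big),\qquad \chi^u_t=\Lambda^*\psi^u_t .
\]
The deterministic counterparts of $Q_n$ and $V_n$ are
\[
\bQ=n\tau_n^2+n\|\Lambda\phi\|^2+\|\psi^\phi\|^2,\qquad
\bV=n\tau_n^2+n\|\Lambda^*\Lambda\phi\|^2+\|\chi^\phi\|^2 .
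\]
The three terms come from the noise in $x$, the roughness of $\phi$ and the randomness of the design.

\section{Asymptotic behavior}\label{asy}

We work on the closed surface $M$ under the following assumptions.

\begin{enumerate}
\item[$H1.$] The density $f$ is positive and of class $C^2$.
\item[$H2.$] The bandwidth is deterministic, $nh^4\to0$ and $nh^2\to\infty$.
\item[$H3.$] $K:[0,\infty)\to[0,\infty)$ is Lipschitz, vanishes on $[1,\infty)$, and satisfies $K(0)>0$ and $\int_{\R^2}K(v)\,dv=1$.
\item[$H4.$] The function $g$ is of class $C^3$, and $\phi$ is bounded and measurable.
\item[$H5.$] The error $\varepsilon$ is independent of $(t,\eta)$, with mean zero and variance $\sigma^2\in(0,\infty)$. The sequence $\tau_n$ is bounded, and for no $n$ is $x$ almost surely constant.
\end{enumerate}

\begin{remark}
Assumption $H2$ is the bandwidth condition of \cite{ghr} for $d=2$, without its logarithm. We ask more than \cite{ghr} of $f$ and $g$. In exchange, $\phi$ need not be continuous anywhere, and $\tau_n=0$ is allowed.
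\end{remark}

\begin{theorem}\label{main}
Under $H1$ to $H5$, we have $Q_n/\bQ\cp1$, $V_n/\bV\cp1$, $\ws\cp\sigma$ and
\begin{equation}\label{clt}
\frac{Q_n(\wb-\beta)-a_K\,\cE(\phi,g)}{\sigma\,V_n^{1/2}}\cd N(0,1).
\end{equation}
Moreover $\bV=O(\bQ)$, and $\bV\to\infty$ whenever $\phi\notin H^1$ or $n\tau_n^2\to\infty$.
\end{theorem}

\begin{remark}
If $\tau_n^2=\Sigma>0$, then $\bQ\sim\bV\sim n\Sigma$, because $\|\Lambda\phi\|\to0$ and the third terms are $O(h^{-2})$. Thus $\sqrt n(\wb-\beta)\cd N(0,\sigma^2/\Sigma)$ for every bounded measurable $\phi$. Even for smooth $\phi$ this does not follow from the argument in \cite{ghr}. That argument uses $h^{-d}\log^2n=o(n^{1/2})$, which for $d=2$ contradicts $nh^4\to0$.
\end{remark}

The next result describes the case in which the information stays bounded.

\begin{theorem}\label{gff}
Let $x=\phi(t)+n^{-1/2}\eta$ take values in $\R^p$, where $E(\eta|t)=0$ and $\Omega=E\eta\eta\tr$ is finite, possibly zero. Assume $H1$ to $H4$ and the conditions on $\varepsilon$ in $H5$. Suppose that
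\begin{equation}\label{small}
\phi_j\in H^1\quad\text{and}\quad n\|\Lambda\phi_j\|^2\to0,\qquad1\le j\le p ;
\end{equation}
this holds for every bandwidth in $H2$ if $\phi\in C^2$. Let $G=(\cE(\phi_j,\phi_l))_{j,l}$, and suppose that $Q=\Omega+a_KG$ is invertible. Then
\[
\wb-\beta\cd N\Big(a_KQ^{-1}\cE(\phi,g),\ \sigma^2Q^{-1}(\Omega+b_KG)Q^{-1}\Big).
\]
In particular, if $x=\phi(t)$, then
\begin{equation}\label{field}
\wb\cd\beta+G^{-1}\,\cE\Big(\phi,\ g+\frac{\sigma\sqrt{b_K}}{a_K}\,\Gamma\Big).
\end{equation}
\end{theorem}

\begin{remark}
In \eqref{field} the estimator behaves as if one observed $E(y|t)$ once, corrupted by a free field, and regressed its gradient on the gradient of $x$. The limit does not involve $f$ or $h$. Two conformal metrics give different distances, volume densities and weights, but they give the same limit.
\end{remark}

Together, these theorems identify the covariates for which the method can be trusted.

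\begin{theorem}\label{iff}
Let the law of $(x,t)$ be fixed, with $x$ nonconstant and square integrable and $E(x|t)$ bounded. Assume $H1$, $H3$ and the conditions on $\varepsilon$ in $H5$. For scalar $x$ the following are equivalent.
\begin{enumerate}
\item[(a)] There is no $u\in H^1$ with $x=u(t)$ almost surely.
\item[(b)] $\wb\cp\beta$ for every $g\in C^3$ and every bandwidth satisfying $H2$.
\item[(c)] $\Pr(\beta\in I_n)\to1-\alpha$ for every $g\in C^3$ and every bandwidth satisfying $H2$.
\end{enumerate}
If $x\in\R^p$ and $c\tr x$ satisfies (a) for every $c\ne0$, then for all such $g$ and $h$,
\[
\ws^{-2}(\wb-\beta)\tr Q_nV_n^{-1}Q_n(\wb-\beta)\cd\chi^2_p .
\]
\end{theorem}

For smooth $\phi$ and $\Sigma>0$, the Euclidean theory needs only $nh^8\to0$ in place of $nh^4\to0$; see \cite{li}. Our last theorem shows that the exponent $4$ of \cite{ghr} is the right one when the covariate is arbitrary.

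\begin{theorem}\label{sharp}
Assume $H1$, $H3$ and the conditions on $\varepsilon$ in $H5$. Let $g\in C^3$ be nonconstant, and let $h$ be deterministic with $h\to0$ and $nh^4\to\infty$. There is a residual set of $\phi\in C(M)$, disjoint from $H^1$, such that $x=\phi(t)$ gives
\[
\liminf_{n\to\infty}\Pr(\beta\in I_n)=0 .
\]
\end{theorem}

\section{Examples}\label{exa}

\subsection{A covariate with a seam}

Let $\gamma$ be a finite union of disjoint smooth simple closed curves. Suppose that $\phi$ is of class $C^1$ off $\gamma$, with bounded gradient. Let $J$ be its jump across $\gamma$, and assume that $\mathcal J=\int_\gamma J^2f>0$, where the integral is with respect to length. The exponential of one of the two angles on a flat torus is an example. Let $K_1(r)=\int K((r,r'))\,dr'$ be the marginal of $K$, and put
\[
\ell=1_{[0,\infty)}-K_1*1_{[0,\infty)},\qquad c_1=\int_\R\ell^2,\qquad c_2=\int_\R(\ell-K_1*\ell)^2 .
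\]

\begin{proposition}\label{seam}
Under $H1$ to $H5$, for this $\phi$,
\[
\frac{\sqrt n\,(\tau_n^2+c_1\mathcal Jh)}{\sigma\,(\tau_n^2+c_2\mathcal Jh)^{1/2}}\,(\wb-\beta)\cd N(0,1).
\]
\end{proposition}

The seam therefore dominates the noise when $h\gg\tau_n^2$. The rate is then $\sqrt{nh}$, as on the line \cite{es,por}, and neither $\wb$ nor $I_n$ uses the position of $\gamma$. In this regime $V_n/Q_n\cp c_2/c_1$. The plug-in Wald statistic $Q_n^{1/2}(\wb-\beta)/\ws$ thus has limiting variance $c_2/c_1$, which is why we use the sandwich form.

\subsection{The sphere}

The first experiment of \cite{ghr} uses $\phi(t)=t_1+t_2+t_3$ on the unit sphere, an even function $g$, and the kernel $K(r)=\frac3\pi(1-r^2)_+^2$ up to a constant factor. Since $-\Delta\phi=2\phi$, we have $\cE(\phi)=8\pi$ and $\cE(\phi,g)=0$. Also $a_K=3/(20\pi)$, so $a_K\cE(\phi)=6/5$, which is small beside the value $n\Sigma=200$ used there. If the noise in $x$ is removed, then $\wb\cd N(\beta,\sigma^2b_K/(8\pi a_K^2))$ for every design and bandwidth satisfying $H1$ and $H2$.

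Inconsistency is not always a failure of identification. For $x=|t_3|^{5/2}$ the parameter is identified, since $g\in C^3$ and $\phi\notin C^3$. Yet $\phi\in C^2$, and \eqref{field} applies.

\subsection{Random fields}

Let $x=\phi(t)$, where $\phi$ is a random field with bounded paths, independent of the design and the errors. If the paths are almost surely outside $H^1$, Theorem \ref{iff} applies conditionally on $\phi$, and $I_n$ is asymptotically exact. The field need not be Gaussian or stationary, and its roughness need not be known.

\appendix
\section{Appendix}

Put $N=nh^2$ and take $n$ large. The positive constants $c,C$ depend only on $M,f,K,g,\sigma$ and a bound for $|\phi|$. Fix $\kappa\in(0,1)$ such that $K\ge K(0)/2$ on $[0,\kappa]$. For a function $u$ on $M$, write $[u]=(u(t_1),\dots,u(t_n))\tr$ and $\widetilde u=(I-W)[u]$. The lemmas require of the bandwidth only that $h\to0$ and $N\to\infty$.

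The kernel $k$ is symmetric and bounded by $Ch^{-2}$, and
\[
Tu(s):=\int k(s,t)u(t)\,dt=\int_{\R^2}K(v)\,u(\exp_shv)\,dv .
\]
Hence $T$ is a contraction of $L^2(dt)$ and of $L^\infty$, and $Tu\to u$ in $L^2$. If $u\in C^2$, differentiation in a local orthonormal frame shows that $Tu\to u$ in $C^1$. We have
\begin{equation}\label{ops}
F=Tf=f+O(h^2),\qquad Su=T(fu)/F,\qquad S^*u=T(fu/F),\qquad\Lambda^*u=F\Lambda(u/F).
\end{equation}
In particular $S$ and $S^*$ are uniformly bounded on $L^2$ and on $L^\infty$. Taylor's formula gives $\Lambda u=O(h^2)$ for $u\in C^2$. For $u\in C^3$ it gives, uniformly on $M$,
\begin{equation}\label{taylor}
\Lambda u=-h^2\cL u+O(h^3),\qquad \cL u=\frac{\int v_1^2K(v)\,dv}{2f^2}\,\mathrm{div}(f^2\nabla u).
\end{equation}
We use the nonlocal energies
\[
\omega_u(r)=\iint_{\rho(s,t)\le r}(u(s)-u(t))^2\,ds\,dt,\qquad\cE_h(u)=h^{-4}\omega_u(h),
\]
\[
\cD(u,u')=\langle F\Lambda u,u'\rangle=\frac12\iint k(s,t)(u(s)-u(t))(u'(s)-u'(t))\,dP(s)\,dP(t),
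\]
and $\cD(u)=\cD(u,u)\le Ch^2\cE_h(u)$. Part (iii) below is a form of the characterization of Sobolev spaces in \cite{bbm}.

\begin{lemma}\label{det}
Let $u\in L^2$.
\begin{enumerate}
\item[(i)] $\|\Lambda u\|^2\le Ch^2\cE_h(u)$ and $\|\Lambda u\|^3\le Ch^2\cE_h(u)\,\|\Lambda^*\Lambda u\|$.
\item[(ii)] Both $\|\psi^u\|^2$ and $\|\chi^u\|^2$ lie between $c\,\cE_h(u)$ and $C\cE_h(u)$.
\item[(iii)] $\cE_h(u)\le C\cE(u)$. If $u_n\to u$ in $L^2$, then $\cE(u)\le C\liminf\cE_h(u_n)$.
\item[(iv)] If $u\in H^1$, then $\|\psi^u\|^2\to a_K\cE(u)$, $\|\chi^u\|^2\to b_K\cE(u)$ and $\|\Lambda u\|=o(h)$. Also $\Lambda u$ and $\Lambda^*\Lambda u$ tend to zero in $H^1$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{det}]
(i) The first bound is Jensen's inequality. For the second, let $u'=\Lambda u/F$. Then $\|\Lambda u\|^4=\cD(u,u')^2\le\cD(u)\cD(u')$. By \eqref{ops}, $\cD(u')=\langle\Lambda^*\Lambda u,u'\rangle\le C\|\Lambda^*\Lambda u\|\,\|\Lambda u\|$.

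(ii) Let $r$ be small. If $\rho(t,t')\le3r/2$, then $B(t,r)\cap B(t',r)$ contains a ball of radius $r/4$. For any function $u'$, average the inequality
\[
(u(t)-u(t'))^2\le2(u(t)-u'(s))^2+2(u(t')-u'(s))^2
\]
over $s$ in that intersection, and integrate in $t$ and $t'$. This gives
\[
\omega_u(3r/2)\le C\iint_{\rho(s,t)\le r}(u(t)-u'(s))^2\,ds\,dt .
\]
With $u'=u$, iteration yields $\omega_u(4h)\le C\omega_u(\kappa h)$. With $u'=Su$ and $r=\kappa h$, we then get $\cE_h(u)\le C\|\psi^u\|^2$. The reverse bound follows from (i) and $Su(s)-u(t)=u(s)-u(t)-\Lambda u(s)$.

Clearly $\|\chi_t^u\|\le C\|\psi_t^u\|$. For the converse, $u'=\psi^u_t/F$ vanishes outside $B(t,h)$, so $\omega_{u'}(4h)\ge ch^2\|u'\|^2$. Hence
\[
\langle\chi_t^u,u'\rangle=\cD(u')\ge ch^{-2}\omega_{u'}(\kappa h)\ge c\|u'\|^2,
\]
and $\|\chi^u_t\|\ge c\|\psi^u_t\|$.

(iii) For smooth $u$,
\[
\omega_u(h)\le C\int_0^1\int_M\int_{|v|\le h}|v|^2|\nabla u|^2(\exp_s\lambda v)\,dv\,ds\,d\lambda\le Ch^4\cE(u),
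\]
since the geodesic flow preserves the Liouville measure. The bound extends to $H^1$ by density. Next, $T1=1$ gives $\nabla Tu(s)=\int\nabla_sk(s,t)(u(t)-u(s))\,dt$, and $|\nabla_sk|\le Ch^{-3}$. Thus
\begin{equation}\label{moll}
\cE(Tu)\le C\cE_h(u).
\end{equation}
Since $Tu_n\to u$ in $L^2$ and $\cE$ is lower semicontinuous, the second claim follows.

(iv) By (i) to (iii), the seminorms $\|\psi^u\|$, $\|\chi^u\|$ and $\|\Lambda u\|/h$ are at most $C\cE(u)^{1/2}$. By \eqref{ops}, \eqref{moll} and (iii), $S$ and $S^*$ are uniformly bounded on $H^1$. It therefore suffices to treat smooth $u$. In that case $\Lambda u=O(h^2)$ and $\Lambda u\to0$ in $C^1$. Also, uniformly in $t$ and $|v|\le2$,
\begin{align*}
hf(t)\,\psi^u_t(\exp_thv)&\to(\nabla u(t)\cdot v)\,K(v),\\
hf(t)\,\chi^u_t(\exp_thv)&\to(\nabla u(t)\cdot v)\,K(v)-\int K(v-v')K(v')\,(\nabla u(t)\cdot v')\,dv' .
\end{align*}
The symmetry $v'\mapsto v-v'$ shows that the last integral equals $\frac12(\nabla u(t)\cdot v)(K*K)(v)$. Now square and integrate, using $dP(s)\,dP(t)=(1+o(1))h^2f(t)^2\,dv\,dt$.
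\end{proof}

The next lemma uses the covering argument of \cite{dw}.

\begin{lemma}\label{wei}
For every design, $\|W\|_{\rm op}\le C$ and $\sum_{i,j}w_{ij}^2\le Ch^{-2}$. Consequently $\ws\cp\sigma$. Moreover, the vector $\eta=(\eta_1,\dots,\eta_n)\tr$ satisfies $|\eta|^2/n\cp1$ and
\begin{equation}\label{eta}
|W\eta|+|W\tr\eta|+\max_i|\eta_i|=o_p(\sqrt n),\qquad \eta\tr a=o_p(\sqrt n)\,|a|,
\end{equation}
for any vector $a$ that is a function of $t_1,\dots,t_n$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{wei}]
Partition $M$ into the Voronoi cells of a maximal $\kappa h/2$-separated set. There are $O(h^{-2})$ cells, each has diameter at most $\kappa h$, and a ball of radius $h$ meets at most $C$ of them. If the cell of $t_i$ contains $m$ sample points, then $w_{ij}\le C/m$ for all $j$. So the column sums of $W$ are bounded, and each cell contributes at most $C$ to $\sum w_{ij}^2$. The row sums equal one, and Schur's test bounds the operator norm.

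We have $n\ws^2=|(I-\Pi)(\tg+\te)|^2$, where $\Pi$ projects onto the span of $\tx$. Here $|\tg|\le Ch\sqrt n$, $E|W\varepsilon|^2\le Ch^{-2}=o(n)$ and $E|\Pi\te|^2=O(1)$. Hence $\ws\cp\sigma$, for any fixed number of covariates.

Let $\nu(t)=E(\eta^2|t)$. Splitting each $\eta_i$ according to whether $\nu(t_i)\le L$ gives
\[
E|W\eta|^2+E|W\tr\eta|^2\le CLh^{-2}+Cn\,E\big(\nu(t)1_{\{\nu(t)>L\}}\big)
\]
for every $L$, so the left side is $o(n)$. Integrability gives $\max\eta_i^2=o_p(n)$ and $\max\nu(t_i)=o_p(n)$. Finally, given the design, $\eta\tr a$ has mean zero and variance at most $|a|^2\max\nu(t_i)$.
\end{proof}

Call a bounded function $\psi_t(s)$ {\em admissible} if it vanishes for $\rho(s,t)>2h$ and $\int\psi_t(s)\,dP(t)=0$ for all $s$. For bounded $u$, both $\psi^u$ and $\chi^u$ are admissible. For admissible $\psi$ define $\xi(\psi)\in\R^n$ by
\[
\xi(\psi)_i=\frac1n\sum_{j\ne i}\psi_{t_j}(t_i),\qquad\text{so that}\qquad E\,\xi(\psi)\tr\xi(\psi')=\frac{n-1}n\langle\psi,\psi'\rangle .
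\]

\begin{lemma}\label{lin}
For every bounded $u$,
\begin{align}
E\big|\widetilde u-[\Lambda u]-\xi(\psi^u)\big|^2&\le C\cE_h(u)/N,\label{lin1}\\
E\big|(I-W)\tr\widetilde u-[\Lambda^*\Lambda u]-\xi(\chi^u)\big|^2&\le C\cE_h(u)/N+C\|\Lambda u\|^2/h^2.\label{lin2}
\end{align}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lin}]
Write $\psi=\psi^u$, $\xi=\xi(\psi)$, $m_{ij}=k(t_i,t_j)/F(t_i)$ and $r_i=n^{-1}\sum_jm_{ij}$. We first show that, for $q=1$ and $q=3$,
\begin{equation}\label{mom}
E\big((r_i-1)^{2q}\,|\,t_i\big)\le CN^{-q},\qquad
E\big((r_i-1)^{2q}\xi_i^2\,|\,t_i\big)\le CN^{-q}E(\xi_i^2\,|\,t_i).
\end{equation}
Condition on $t_i$. Then $r_i-1=\sum_{j\ne i}Y_j+O(1/N)$ and $\xi_i=\sum_{j\ne i}X_j$, where the pairs $(X_j,Y_j)$ are independent and centered, $|Y_j|\le C/N$ and $\sum EY_j^2\le C/N$. Let $\gamma^2=\sum EX_j^2$. Expand $(\sum Y_j)^{2q}(\sum X_j)^2$ and group the factors that share an index. A group with a single factor has mean zero. After summation over its index, a group with $l$ factors $Y$ contributes at most
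\[
CN^{1-l}\quad(\text{no }X,\ l\ge2),\qquad C\gamma N^{1/2-l}\quad(\text{one }X,\ l\ge1),\qquad C\gamma^2N^{-l}\quad(\text{two }X).
\]
In every case each $Y$ contributes at most $CN^{-1/2}$ and each $X$ at most $C\gamma$. This proves the second bound in \eqref{mom}. The first is the same computation without the $X_j$.

Since $w_{ij}=m_{ij}/(nr_i)$, the $i$th entry of the vector in \eqref{lin1} is exactly
\[
(r_i^{-1}-1)\xi_i-w_{ii}\Lambda u(t_i).
\]
The term $j=i$ gives $r_i\ge c/N$. Treating $r_i\ge1/2$ and $r_i<1/2$ separately, we obtain
\[
(r_i^{-1}-1)^2\le4(r_i-1)^2+CN^2(r_i-1)^6 .
\]
With \eqref{mom} and $w_{ii}\le C/(Nr_i)$, this gives $E(w_{ii}^2|t_i)\le C/N^2$. It also bounds the left side of \eqref{lin1} by $C\|\psi\|^2/N+Cn\|\Lambda u\|^2/N^2$. Lemma \ref{det}(i) and (ii) now give \eqref{lin1}.

By \eqref{lin1} and Lemma \ref{wei}, we may replace $\widetilde u$ by $[\Lambda u]+\xi$ in \eqref{lin2}. Let $W_0=(m_{ij}/n)$. Then $W\tr-W_0\tr=W\tr\mathrm{diag}(1-r_i)$, so \eqref{mom} gives
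\[
E\big|(W-W_0)\tr([\Lambda u]+\xi)\big|^2\le C\big(n\|\Lambda u\|^2+\|\psi\|^2\big)/N .
\]
Thus we may also replace $W\tr$ by $W_0\tr$. Given $t_j$, the terms $i\ne j$ of $n^{-1}\sum_im_{ij}\Lambda u(t_i)$ are independent, and each $m_{ij}\Lambda u(t_i)$ has mean $S^*\Lambda u(t_j)$. Since $m_{ij}\le Ch^{-2}$ and $E(m_{ij}^2|t_i)\le Ch^{-2}$ for $i\ne j$,
\[
E\big|W_0\tr[\Lambda u]-[S^*\Lambda u]\big|^2\le C\|\Lambda u\|^2/h^2 .
\]
It remains to compare $(W_0\tr\xi)_j=n^{-2}\sum_i\sum_{l\ne i}m_{ij}\psi_{t_l}(t_i)$ with $\xi(S^*\psi)_j$, where $S^*$ acts on each $\psi_t$. The sum has three parts.
\begin{itemize}
\item The terms with $i=j$ are bounded in total by $C|\xi_j|/N$.
\item The sum of the terms with $l=j$ has second moment at most $C(n^{-2}h^{-2}+n^{-3}h^{-4})\|\psi\|^2$. This follows by conditioning on $t_j$ and adding the squared mean and the variance.
\item The terms with $i,j,l$ distinct sum to $\frac{n-2}n\xi(S^*\psi)_j+n^{-2}\sum\{m_{ij}\psi_{t_l}(t_i)-S^*\psi_{t_l}(t_j)\}$. Each summand in braces is centered in $t_i$ and in $t_l$. So the last expression has second moment at most $2n^{-2}E\,m_{ij}^2\psi_{t_l}(t_i)^2\le Cn^{-2}h^{-2}\|\psi\|^2$.
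\end{itemize}
Summing over $j$ gives $E|W_0\tr\xi-\xi(S^*\psi)|^2\le C\|\psi\|^2/N$, and \eqref{lin2} follows.
\end{proof}

For admissible $\psi$ put
\[
\delta(\psi)=\sup_{s\in M}\int_{B(s,4h)}\|\psi_t\|^2\,dP(t)+\frac{h^2}n\|\psi\|_\infty^2 .
\]

\begin{lemma}\label{con}
For bounded $u$ and admissible $\psi,\psi'$,
\[
E\big([u]\tr\xi(\psi)\big)^2\le Cn\|u\|^2\delta(\psi),\qquad
\mathrm{var}\big(\xi(\psi')\tr\xi(\psi)\big)\le C\|\psi'\|^2\delta(\psi),
\]
and $E\sum_i\xi(\psi)_i^4\le C\|\psi\|^2\delta(\psi)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{con}]
We use repeatedly that $\int\psi_t(s)^2dP(t)\le Ch^2\|\psi\|_\infty^2\le Cn\delta(\psi)$ and that $N\ge1$.

The terms $u(t_i)\psi_{t_j}(t_i)$ are centered in $t_j$. Two of them are orthogonal unless they have the same $j$ or the same unordered pair of indices. So the first expectation is at most
\[
nE\langle u,\psi_{t_2}\rangle^2+2E\,u(t_1)^2\psi_{t_2}(t_1)^2 .
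\]
The first claim follows from $\langle u,\psi_t\rangle^2\le\|\psi_t\|^2\int_{B(t,2h)}u^2dP$ and Fubini's theorem.

Next, $\xi(\psi')\tr\xi(\psi)=U_1+U_2$, where
\[
U_1=n^{-2}\sum_{i\ne j}\psi'_{t_j}(t_i)\psi_{t_j}(t_i),\qquad
U_2=n^{-2}\sum_{i,j,l\ \rm distinct}\psi'_{t_j}(t_i)\psi_{t_l}(t_i).
\]
The kernel $H$ of $U_1$ vanishes at distances above $2h$. Its conditional mean given either argument therefore has second moment at most $Ch^2EH^2$. The variance formula for $U$-statistics gives
\[
\mathrm{var}\,U_1\le C(h^2/n+n^{-2})\|\psi\|_\infty^2\|\psi'\|^2\le C\|\psi'\|^2\delta(\psi).
\]
The terms of $U_2$ are centered in $t_j$ and in $t_l$. Two of them are orthogonal unless they have the same set $\{i,j,l\}$ or the same set $\{j,l\}$. Hence
\[
EU_2^2\le\frac6nE\,\psi'_{t_2}(t_1)^2\psi_{t_3}(t_1)^2+2E\langle\psi'_{t_2},\psi_{t_3}\rangle^2\le C\|\psi'\|^2\delta(\psi),
\]
because the inner product vanishes when $\rho(t_2,t_3)>4h$. Finally,
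\[
E\sum_i\xi(\psi)_i^4\le\frac3nE\,\psi_{t_2}(t_1)^2\psi_{t_3}(t_1)^2+\frac1{n^2}E\,\psi_{t_2}(t_1)^4\le C\|\psi\|^2\delta(\psi).\qedhere
\]
\end{proof}

\begin{lemma}\label{del}
With the convention $0/0=0$, let
\[
\delta_n=\delta(\psi^\phi)+\delta(\chi^\phi)+\sum_{u\in\{\Lambda\phi,\,\Lambda^*\Lambda\phi\}}\frac{\int u^4dP}{\|u\|^2}.
\]
Then $\delta_n\le C$, and $\delta_n\to0$ if $\phi\in H^1$. Also $\delta(\psi^g)\le Ch^2$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{del}]
We always have $\delta(\psi)\le Ch^4\|\psi\|_\infty^2$. The supremum norms of $\psi^u$ and $\chi^u$ are $O(h^{-2})$ for bounded $u$, and $O(h^{-1})$ for Lipschitz $u$. The functions $\Lambda\phi$ and $\Lambda^*\Lambda\phi$ are uniformly bounded. This gives the first and last claims.

Let $\phi\in H^1$. The second terms of $\delta(\psi^\phi)$ and $\delta(\chi^\phi)$ are $O(1/N)$. The square roots of their first terms are seminorms in $\phi$. They are at most $C\cE(\phi)^{1/2}$ by Lemma \ref{det}, and they tend to zero for smooth functions. By density they tend to zero for $\phi$. The remaining terms tend to zero by Lemma \ref{det}(iv) and Ladyzhenskaya's inequality on a closed surface, $\int u^4dP\le C\|u\|^2\|u\|_{H^1}^2$.
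\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Lemma \ref{wei} gives $\ws\cp\sigma$. Put $z=(I-W)\tr\tx$, so that $V_n=|z|^2$ and
\begin{equation}\label{dec}
Q_n(\wb-\beta)=z\tr\varepsilon+\tx\tr\tg .
\end{equation}
We assume that $\phi$ is not almost everywhere constant. Otherwise every term below that involves $\phi$ vanishes, and only the estimates for $\tau_n\eta$ are needed. Write $R=\|\Lambda\phi\|$, $A=\Lambda^*\Lambda\phi$ and $\cE_h=\cE_h(\phi)$.

\smallskip
{\em Step 1: the deterministic quantities.} Since $\Lambda^*$ is bounded, $\bV\le C\bQ$. By Lemma \ref{det}(ii), $\cE_h\le C\bV$. By Lemma \ref{det}(iii), $\liminf\bV>0$, and $\bV\to\infty$ if $\phi\notin H^1$. Clearly $\bV\to\infty$ also if $n\tau_n^2\to\infty$. With Lemma \ref{del}, whether or not $\phi\in H^1$,
\begin{equation}\label{key}
\liminf\bV>0,\qquad\delta_n=o(\bV).
\end{equation}
Lemma \ref{det}(i) gives $(R/h)^3\le C\cE_h\sqrt n\|A\|N^{-1/2}\le C\bV^{3/2}N^{-1/2}$. Also $R^2=\langle A,\phi\rangle\le C\|A\|$, so $nh^2R^2\le C(nh^4)^{1/2}\bV^{1/2}$. By $H2$ and \eqref{key},
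\begin{equation}\label{two}
R/h=o(\bV^{1/2}),\qquad\sqrt n\,hR=o(\bV^{1/2}).
\end{equation}

{\em Step 2: the limits of $Q_n$ and $V_n$.} Lemmas \ref{wei} and \ref{lin} and \eqref{two} give, in Euclidean norm,
\begin{align}
\tx&=\tau_n\eta+[\Lambda\phi]+\xi(\psi^\phi)+o_p(\bV^{1/2}),\label{ex}\\
z&=\tau_n\eta+[A]+\xi(\chi^\phi)+o_p(\bV^{1/2}).\label{ez}
\end{align}
The variable $|[A]|^2$ has mean $n\|A\|^2$ and variance at most $n\|A\|^2\delta_n$. Together with Lemma \ref{con} and \eqref{key}, this yields
\[
\big|[A]+\xi(\chi^\phi)\big|^2=n\|A\|^2+\|\chi^\phi\|^2+o_p(\bV).
\]
By \eqref{eta}, the cross term with $\tau_n\eta$ is $o_p(\bV)$. Hence $V_n/\bV\cp1$. The same argument applied to \eqref{ex}, with $\bV\le C\bQ$, gives $Q_n/\bQ\cp1$.

\smallskip
{\em Step 3: the noise.} By Lemma \ref{con} and the definition of $\delta_n$,
\[
E\sum_i\big(A(t_i)^4+\xi(\chi^\phi)_i^4\big)\le C\delta_n\bV=o(\bV^2).
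\]
With \eqref{eta} and \eqref{ez}, this shows that $\max_i|z_i|/|z|\cp0$. The errors are independent of $z$. Lindeberg's theorem, applied conditionally, gives $z\tr\varepsilon/(\sigma|z|)\cd N(0,1)$.

\smallskip
{\em Step 4: the bias.} By \eqref{dec}, it remains to prove that
\begin{equation}\label{bias}
\tx\tr\tg=a_K\cE(\phi,g)+o_p(\bV^{1/2}).
\end{equation}
Write $\tf=[\Lambda\phi]+\xi+e$ and $\tg=[\Lambda g]+\xi'+e'$, where $\xi=\xi(\psi^\phi)$ and $\xi'=\xi(\psi^g)$. By \eqref{taylor}, $H2$ and Lemmas \ref{det} and \ref{lin},
\[
|\xi|=O_p(\bV^{1/2}),\quad|e|=o_p(\bV^{1/2}),\quad|[\Lambda g]|=o(1),\quad|\xi'|=O_p(1),\quad|e'|=O_p(N^{-1/2}).
\]
In particular $|\tg|=O_p(1)$, and \eqref{eta} gives $\tau_n\eta\tr(I-W)\tr\tg=o_p(\bV^{1/2})$. The terms $e\tr\tg$ and $\xi\tr([\Lambda g]+e')$ are also $o_p(\bV^{1/2})$. So are
\[
[\Lambda\phi]\tr e'=O_p(R/h)\qquad\text{and}\qquad[\Lambda\phi]\tr\xi'=O_p(\sqrt n\,hR),
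\]
by the Cauchy--Schwarz inequality, Lemmas \ref{con} and \ref{del}, and \eqref{two}. Two terms are left.

The first is $[\Lambda\phi]\tr[\Lambda g]$. Its variance is at most $Cnh^4$, and its mean is $n\cD(\phi,\Lambda g/F)$. By \eqref{taylor}, $\Lambda g/F=-h^2\cL g/f+O(h^3)$, and $\cL g/f$ is of class $C^1$. Thus $\Lambda g/F$ varies by $O(h^3)$ over distances at most $h$, and
\[
n|\cD(\phi,\Lambda g/F)|\le Cnh^3\cD(\phi)^{1/2}\le Cnh^4\cE_h^{1/2}=o(\bV^{1/2}).
\]

The second is $\xi\tr\xi'$. By Lemmas \ref{con} and \ref{del}, it equals $\langle\psi^\phi,\psi^g\rangle+o_p(\bV^{1/2})$. For any bounded $u$, the distance in $L^2(P\otimes P)$ between $\psi^u_t(s)$ and
\[
k(s,t)\,\frac{u(s)-u(t)}{\sqrt{f(s)f(t)}}
\]
is at most $C\|\Lambda u\|/h+Ch\,\cE_h(u)^{1/2}$. This is $o(\bV^{1/2})$ for $u=\phi$ and $O(h)$ for $u=g$. Up to $o(\bV^{1/2})$, the product $\langle\psi^\phi,\psi^g\rangle$ therefore equals
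\[
\iint k^2\,(\phi(s)-\phi(t))(g(s)-g(t))\,ds\,dt=2\int\phi(s)\int k(s,t)^2(g(s)-g(t))\,dt\,ds ,
\]
where we used the symmetry of $k$. The inner integral is
\[
h^{-2}\int K(v)^2\,\frac{g(s)-g(\exp_shv)}{\theta_s(\exp_shv)}\,dv=-\frac{a_K}2\Delta g(s)+O(h).
\]
This proves \eqref{bias}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gff}]
For $\phi\in C^2$, condition \eqref{small} follows from $\Lambda\phi_j=O(h^2)$. Fix $c\in\R^p\setminus\{0\}$. The scalar covariate $c\tr x$ has $n\tau_n^2=c\tr\Omega c$, and it is nonconstant because $c\tr Qc>0$. By \eqref{small} and Lemma \ref{det}(iv), its quantities $\bQ$ and $\bV$ converge to $c\tr Qc$ and $c\tr(\Omega+b_KG)c$. Moreover $c\tr Q_n(\wb-\beta)$ is the right side of \eqref{dec} for this covariate. Theorem \ref{main}, polarization and the Cram\'er--Wold device give $Q_n\cp Q$ and
\[
Q_n(\wb-\beta)\cd N\big(a_K\cE(\phi,g),\ \sigma^2(\Omega+b_KG)\big).
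\]
The first claim follows. For $\Omega=0$ it is \eqref{field}, since $\cE(\phi,\Gamma)$ has law $N(0,G)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{iff}]
Under (a), either $\Sigma>0$ or $\phi\notin H^1$, so $\bV\to\infty$. The centering in \eqref{clt} is then negligible, which gives (c). Also $\wb-\beta=O_p(\bV^{1/2}/\bQ)=O_p(\bV^{-1/2})$, which gives (b).

Suppose that (a) fails, so that $x=\phi(t)$ with $\phi\in H^1$ nonconstant. By Lemma \ref{det}(iv), $\lambda_n=\sup_{h\le n^{-1/3}}\|\Lambda\phi\|/h$ tends to zero. Choose $h$ with $nh^2=\min(n^{1/3},1/\lambda_n)$. Then $H2$ holds and $n\|\Lambda\phi\|^2\le\lambda_n$. By Theorem \ref{gff}, $\wb$ has a nondegenerate limit, and (b) fails. Now choose a smooth $g$ with $\cE(\phi,g)\ne0$. The studentized estimator tends to a normal law with variance one and mean $a_K\cE(\phi,g)/(\sigma\sqrt{b_K\cE(\phi)})\ne0$. So (c) fails too.

For $x\in\R^p$, let $\bV$ be the symmetric matrix such that $c\tr\bV c$ is the scalar quantity attached to $c\tr x$. Take unit vectors $c_n\to c$. Either $c\tr(x-\phi(t))$ has positive variance, or $c\tr\phi\notin H^1$. In both cases $c_n\tr\bV c_n\to\infty$, in the second by Lemma \ref{det}(ii) and (iii). As $\delta_n\le C$, condition \eqref{key} holds for the covariates $c_n\tr x$. Their normalized noises are unit combinations of finitely many fixed orthonormal variables, so Lemma \ref{wei} holds for them too. The proof of Theorem \ref{main} uses nothing else about the covariate except a bound for $|\phi|$. It therefore applies to $c_n\tr x$, and the centering is negligible.

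By a subsequence argument and scaling, the same conclusions hold for any sequence $c_n\ne0$, and in particular for $c_n=\bV^{-1/2}c$. Polarization and the Cram\'er--Wold device give $\bV^{-1/2}V_n\bV^{-1/2}\cp I$ and $\bV^{-1/2}Q_n(\wb-\beta)\cd N(0,\sigma^2I)$. The last claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
First let $\phi\in C^3$. By \eqref{taylor} and \eqref{lin1}, and since $nh^4\to\infty$, we have $\tf=-h^2[\cL\phi]+o_p(\sqrt n\,h^2)$, and likewise for $g$. Hence
\[
\frac{\tf\tr\tg}{nh^4}\cp\langle\cL\phi,\cL g\rangle,\qquad V_n\le CQ_n=O_p(nh^4).
\]
In \eqref{dec} the noise is $O_p(\sqrt n\,h^2)$, and so is $\ws V_n^{1/2}$. Therefore $\Pr(\beta\in I_n)\to0$ whenever $\langle\cL\phi,\cL g\rangle\ne0$. We have $\cL g\ne0$, because $\int f^2g\,\cL g\,dt<0$. So these $\phi$ form the complement of a hyperplane in $C^3$, and they are dense in $C(M)$.

For fixed $n$, $t_i$ and $\varepsilon_i$, the condition $\beta\notin I_n$ is open in $\phi\in C(M)$. By Fatou's lemma, its probability is lower semicontinuous in $\phi$. The sets
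\[
O_m=\bigcup_{n\ge m}\{\phi\in C(M):\Pr(\beta\in I_n)<1/m\}
\]
are thus open and dense, and the lower limit of the coverage is zero on their intersection. Finally, each set $\{\phi\in C(M):\cE(\phi)\le m\}$ is closed and lies in a proper subspace. Hence $H^1\cap C(M)$ is meagre, and removing it leaves a residual set.
\end{proof}

\begin{proof}[Proof of Proposition \ref{seam}]
At distance more than $2h$ from the seam, both $\Lambda\phi$ and $\Lambda^*\Lambda\phi$ are $O(h)$. Near a point $s$ of the seam, take Fermi coordinates and rescale them by $h$. Uniformly in $s$, the metric tends to the flat one, $f$ tends to $f(s)$, and $\phi$ tends to a step of height $J(s)$. So at signed distance $hr$ from $s$, with $0<|r|\le2$,
\[
\Lambda\phi=J(s)\ell(r)+o(1),\qquad\Lambda^*\Lambda\phi=J(s)(\ell-K_1*\ell)(r)+o(1),
\]
uniformly. Both profiles vanish for $|r|>2$ and jump at $r=0$, so $c_1,c_2>0$. Integration gives $\|\Lambda\phi\|^2\sim c_1\mathcal Jh$ and $\|\Lambda^*\Lambda\phi\|^2\sim c_2\mathcal Jh$. Also $\cE_h(\phi)=O(1/h)=o(nh)$. By Lemma \ref{det}(ii),
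\[
\bQ\sim n(\tau_n^2+c_1\mathcal Jh),\qquad\bV\sim n(\tau_n^2+c_2\mathcal Jh)\to\infty,
\]
and Theorem \ref{main} gives the result.
\end{proof}

\end{document}
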